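# Strong Tangential Transversality and Regular Selections from Intersections of a Finite Number of Sets

Claude

*Autonomous unpublished manuscript*

Ribarska and Tasheva proved that finitely many strongly tangentially transversal closed subsets of a Banach space are transversal: their small translates have a common point obeying a linear error bound. We determine how regularly this point can be chosen. Under their assumption, and also under a strictly weaker one, a continuous choice exists if and only if each set is a local L-retract. For strongly tangentially transversal sets in a Hilbert space, the supremum of the attainable scale-invariant Hölder exponents equals the smallest of the corresponding suprema for retractions onto the individual sets. This supremum need not be attained, even for a Lipschitz surface and a plane in $\mathbb R^3$. We also give a first-order sharpening of transversality which is equivalent to strong tangential transversality.

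Keywords: Transversality, strong tangential transversality, uniform tangent sets, continuous and Hölder selections, L-retracts.

2020 Mathematics Subject Classification: 49J53, 49J52, 54C65, 46N10.

## 1. Introduction

Transversality of closed sets is an existence statement. After small translations the sets still meet, and the distance to their intersection is controlled by the distances to the individual sets. The property has primal characterizations (cf. [1], [20]) and, in Asplund spaces, dual ones (cf. [10], [14]). These do not describe how a common point varies with the translations. For smooth manifolds that information comes from the implicit function theorem, and the topological uses of transversality depend on it.

Strong tangential transversality of two sets was introduced in [8] on the basis of the uniform tangent sets of [16]. Ribarska and Tasheva showed that it implies transversality, first for two sets in [19] and then for finitely many in [20, Theorem 4.6]. The converse fails (cf. [19]), so one may ask what more the stronger assumption yields.

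Continuous choices are known in several special settings. For convex sets they follow from Michael's theorem [17]; see [15] for cones. Dontchev [12] treats small Lipschitz perturbations of metrically regular mappings with locally convex-valued inverse. Balashov and Repovš [3] obtain uniformly continuous selections from intersections of translates under weak and uniform convexity assumptions. Arutyunov, Izmailov and Zhukovskiy [2] construct continuous right inverses of nondegenerate Lipschitz mappings in finite dimensions. On the other hand, Bressan's example [9] shows that the Clarke cone to a general closed set carries little topological information.

We call a choice of a common point which satisfies the error bound a *selector*. Thus [20, Theorem 4.6] says that strongly tangentially transversal sets have a selector. Our main result, Theorem 4.2, shows that for such sets the regularity of selectors is decided by each set separately:

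- In a Banach space, a continuous selector exists if and only if each set is a local L-retract in the sense of [6]. This means that it admits a continuous local retraction with displacement at most a multiple of the distance to the set.
- In a uniformly convex space, the same equivalence holds for uniform continuity.
- In a Hilbert space, retractions satisfying a scale-invariant Hölder condition of order $\beta$ give selectors of every order below $\beta$. Conversely, a selector of order $\beta$ gives retractions of order $\beta$.

No convexity or Clarke regularity of the sets is assumed. To our knowledge these statements are new, and all three fail if transversality replaces strong tangential transversality. For $\beta=1$ the loss of exponent is unavoidable. Whether it is unavoidable for $\beta<1$ is not settled here.

Two further results strengthen [20, Theorem 4.6]. Theorem 4.3 locates the common point to first order for arbitrary closed sets, and this conclusion is equivalent to strong tangential transversality. Theorem 4.5 proves the statement on continuous selectors under a strictly weaker assumption, in which the tangent vectors may depend on the points.

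The second section collects definitions and known facts. The third gives a necessary condition and a sufficient condition for the existence of regular selectors. The main results are proved in the fourth section, and their sharpness is examined in the fifth. The last section applies them to continuous perturbations and to the homotopy type of the intersection.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with open unit ball $\mathbf B$ and closed unit ball $\bar{\mathbf B}$. The sets $\Omega_1,\dots,\Omega_n\subset X$ are closed and contain $x_0$. We use the norms $\|a\|=\max_i\|a_i\|$ on $X^n$ and $\|(x,a)\|=\|x\|+\|a\|$ on $X\times X^n$. Put $p_0:=(x_0,0)$ and
$$S(a):=\bigcap_{i=1}^n(\Omega_i-a_i),\qquad \Delta(x,a):=\max_i d(x+a_i,\Omega_i).$$
The function $\Delta$ is 1-Lipschitz, and it vanishes exactly when $x\in S(a)$.

**Definition 2.1.** (cf. [20, Proposition 2.3]) The sets are *transversal* at $x_0$ if there is $K>0$ such that $d(x,S(a))\le K\Delta(x,a)$ for all $(x,a)$ near $p_0$.

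**Definition 2.2.** ([16], [20]) A bounded set $D$ is a *uniform tangent set* to a closed set $\Omega$ at $x_0\in\Omega$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$d(\omega+t\nu,\Omega)\le\varepsilon t\quad\text{for all }\omega\in\Omega\cap(x_0+\delta\bar{\mathbf B}),\ \nu\in D,\ t\in[0,\delta].$$
The sets $\Omega_1,\dots,\Omega_n$ are *strongly tangentially transversal* at $x_0$ if they have uniform tangent sets $D_1,\dots,D_n$ at $x_0$ which are transversal at the origin.

Positive multiples and closed convex hulls of uniform tangent sets are again uniform tangent sets ([8, Proposition 2.4]).

**Definition 2.3.** A *selector* is a map $R$, defined near $p_0$, such that for some $K>0$
$$R(x,a)\in S(a),\qquad \|R(x,a)-x\|\le K\Delta(x,a).$$
It is *of order* $\beta\in(0,1]$ if for some $C$ and all $p,p'$ near $p_0$
$$\|R(p)-R(p')\|\le Ch^\beta\big(h+\Delta(p)\big)^{1-\beta},\qquad h=\|p-p'\|.$$

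**Definition 2.4.** A *quasi-projection* onto a closed set $\Omega$ at $x_0\in\Omega$ is a map $r$, defined near $x_0$, such that for some $L\ge1$
$$r(y)\in\Omega,\qquad \|r(y)-y\|\le L\,d(y,\Omega).$$
It is *of order* $\beta\in(0,1]$ if for some $C$ and all $y,y'$ near $x_0$
$$\|r(y)-r(y')\|\le Ch^\beta\big(h+d(y,\Omega)\big)^{1-\beta},\qquad h=\|y-y'\|.$$
The set $\Omega$ is a *local L-retract* at $x_0$ (cf. [6]) if it has a continuous quasi-projection there.

A selector exists exactly when the sets are transversal, and every closed set has a quasi-projection with $L=2$. The order conditions are dilation-invariant forms of the Hölder condition. Order $\beta$ implies local $\beta$-Hölder continuity and every smaller order. Order 1 means Lipschitz continuity, and every Lipschitz retraction is a quasi-projection of order 1.

We use two classical theorems. By Michael's theorem [17], a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. By Kirszbraun's theorem (cf. [7, Chapter 1]), a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We also need a version of Robinson's estimate [21].

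**Lemma 2.5.** *Let $D_1,\dots,D_n$ be closed, bounded and convex, and let $S_D(b):=\bigcap_i(D_i-b_i)$ be nonempty for $\|b\|\le2\rho$, where $\rho>0$. Put $K_0:=1+\rho^{-1}\operatorname{diam}D_1$. Then*
$$d(w,S_D(b))\le K_0\max_i d(w+b_i,D_i)\quad\text{for all }w\in X,\ \|b\|\le\rho .$$

*Proof.* We may assume $w\notin S_D(b)$. Take $e\in X^n$ with $w\in S_D(b+e)$, and then $y\in S_D(b-\rho e/\|e\|)$. For $\lambda:=\|e\|/(\rho+\|e\|)$, convexity gives $(1-\lambda)w+\lambda y\in S_D(b)$. Since $\|w-y\|\le\operatorname{diam}D_1+\|e\|+\rho$, we get $d(w,S_D(b))\le K_0\|e\|$. It remains to take the infimum over $e$. $\square$

## 3. Conditions for the existence of regular selectors

A selector cannot be more regular than the individual sets allow.

**Proposition 3.1.** *If there is a selector which is continuous, uniformly continuous, or of order $\beta$, then each $\Omega_i$ has a quasi-projection at $x_0$ with the same property.*

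*Proof.* Let $a(y)\in X^n$ have $i$-th component $y-x_0$ and all other components zero. Then $\Delta(x_0,a(y))=d(y,\Omega_i)$ and $\|a(y)-a(y')\|=\|y-y'\|$. Hence $r_i(y):=R(x_0,a(y))+y-x_0$ is as required. $\square$

The sufficient condition is the Lyusternik–Graves iteration (cf. [13]) with control of the modulus of continuity.

**Lemma 3.2.** *Let $\Phi$ be defined near $p_0$ and satisfy, for some $M>0$ and $q\in(0,1)$,*
$$\|\Phi(x,a)-x\|\le M\Delta(x,a),\qquad \Delta(\Phi(x,a),a)\le q\Delta(x,a).$$
*Then there is a selector $R$ with the following properties.*

(a) *If $\Phi$ is continuous or uniformly continuous, then so is $R$.*

(b) *If $\Psi(x,a):=(\Phi(x,a),a)$ is $\Lambda$-Lipschitz, where $\Lambda\ge1$, and $\Lambda^\gamma q^{1-\gamma}\le1$ for some $\gamma\in(0,1)$, then $R$ is of order $\gamma$.*

*Proof.* Put $K:=M/(1-q)$. For small $\delta$ the open set $U:=\{p:\|p-p_0\|+K\Delta(p)<\delta\}$ lies in the domain of $\Phi$. Since $M+Kq=K$, we have $\Psi(U)\subset U$. For $p=(x,a)\in U$,
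$$\Delta(\Psi^k(p))\le q^k\Delta(p),\qquad \|\Psi^{k+1}(p)-\Psi^k(p)\|\le Mq^k\Delta(p).$$
Thus $\Psi^k(p)$ converges to a point $(R(p),a)$ with $R(p)\in S(a)$, and
$$\|(R(p),a)-\Psi^k(p)\|\le Kq^k\Delta(p).\tag{1}$$
The case $k=0$ shows that $R$ is a selector. The convergence is uniform on $U$, which gives (a).

For (b), let $h:=\|p-p'\|>0$ and $g:=h+\Delta(p)$. Since $\Delta(p')\le g$, (1) yields
$$\|R(p)-R(p')\|\le\Lambda^kh+2Kq^kg\quad\text{for all }k\ge0.$$
For every $j\ge0$ we have
$$\min\{\Lambda^jh,\,q^jg\}\le(\Lambda^jh)^\gamma(q^jg)^{1-\gamma}\le h^\gamma g^{1-\gamma}.$$
Let $k\ge0$ be the largest integer with $\Lambda^kh\le q^kg$. Taking $j=k$ and $j=k+1$, we obtain $\|R(p)-R(p')\|\le(1+2K/q)h^\gamma g^{1-\gamma}$. $\square$

Hölder exponents multiply under composition, so we do not iterate Hölder quasi-projections directly. We replace them by Lipschitz approximations. The next proof is a variable-scale form of a standard net argument (cf. [7, Chapter 2]).

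**Lemma 3.3.** *Let $X$ be a Hilbert space and $r$ a quasi-projection of order $\beta$ onto $\Omega$. There are a neighbourhood $U$ of $x_0$ and a constant $C_1$ with the following property. For each $\varepsilon\in(0,1)$ there is a map $\tilde r:U\to X$, with Lipschitz constant at most $C_1\varepsilon^{1-1/\beta}$, such that $\|\tilde r(y)-r(y)\|\le\varepsilon\,d(y,\Omega)$ on $U$.*

*Proof.* Let the order condition hold on $U$ with $C\ge1$. Write $d(y):=d(y,\Omega)$ and $\tau:=(\varepsilon/(4C))^{1/\beta}<1$. By Zorn's lemma there is a maximal set $N\subset U$ whose distinct points satisfy $\|y-y'\|\ge\tau\min\{d(y),d(y')\}$.

If $y,y'\in N$ are at distance $h>0$ and $d(y)\le d(y')$, then $h+d(y)\le2h/\tau$. Hence $r|_N$ is $2C\tau^{\beta-1}$-Lipschitz. Let $\tilde r$ be a Kirszbraun extension of $r|_N$.

By maximality, for every $y\in U$ there is $y'\in N$ with $\|y-y'\|\le\tau d(y)$. Therefore
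$$\|\tilde r(y)-r(y)\|\le2C\tau^{\beta}d(y)+C(\tau d(y))^\beta(2d(y))^{1-\beta}\le4C\tau^\beta d(y)=\varepsilon d(y).\qquad\square$$

## 4. Strong tangential transversality and regular selectors

We first solve the problem for the tangent sets. We say that $u:X^n\to X$ has property $(T_\varepsilon)$ if there is $\delta>0$ such that
$$d(\omega+u(b)+b_i,\Omega_i)\le\varepsilon\|b\|\quad\text{for all } i,\ \ \omega\in\Omega_i\cap(x_0+\delta\bar{\mathbf B}),\ \ \|b\|\le\delta.$$

**Lemma 4.1.** *Let $\Omega_1,\dots,\Omega_n$ be strongly tangentially transversal at $x_0$. There is $M>0$ for which the following hold.*

(a) *There is a continuous positively homogeneous map $u$, with $\|u(b)\|\le M\|b\|$, which has $(T_\varepsilon)$ for every $\varepsilon>0$.*

(b) *If $X$ is uniformly convex, this map can be chosen uniformly continuous on bounded sets.*

(c) *If $X$ is a Hilbert space, then for each $\varepsilon\in(0,1/2]$ there is a map $u_\varepsilon$ which has $(T_\varepsilon)$, satisfies $\|u_\varepsilon(b)\|\le M\|b\|$, and has Lipschitz constant at most $M\log(1/\varepsilon)$.*

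*Proof.* After taking closed convex hulls and rescaling, we have closed convex uniform tangent sets $D_i$ with $S_D(b)\ne\emptyset$ for $\|b\|\le2$. On the unit sphere of $X^n$, the mapping $S_D$ is $K_0$-Lipschitz in the Hausdorff metric by Lemma 2.5, and its values lie in a ball $M_0\bar{\mathbf B}$.

Given a bounded map $\sigma$ from this sphere to $X$, put $u(b):=\|b\|\sigma(b/\|b\|)$ and $u(0):=0$. By Definition 2.2, $u$ has $(T_\varepsilon)$ provided that
$$d(\sigma(b),S_D(b))\le\varepsilon/2\quad\text{for }\|b\|=1.\tag{2}$$
The map $u$ inherits continuity, and uniform continuity on bounded sets, from $\sigma$. Also $\operatorname{Lip}u\le2\operatorname{Lip}\sigma+\sup\|\sigma\|$.

(a) Take for $\sigma$ a continuous selection of $S_D$, given by Michael's theorem.

(b) Let $\sigma(b)$ be the element of least norm in $S_D(b)$, and put $h:=K_0\|b-b'\|$. There is $w\in S_D(b)$ with $\|w-\sigma(b')\|\le h$. Then $\|w\|\le\|\sigma(b)\|+2h$, while $\|(w+\sigma(b))/2\|\ge\|\sigma(b)\|$. All these vectors are bounded by $M_0$, so uniform convexity gives $\|w-\sigma(b)\|\to0$ uniformly as $h\to0$. Thus $\sigma$ is uniformly continuous.

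(c) We use averaged projections (cf. [5]). Let $P_i$ be the metric projection onto $D_i$, and put
$$T_b(w):=\frac1n\sum_{i=1}^n\big(P_i(w+b_i)-b_i\big).$$
Both $P_i$ and $\mathrm{id}-P_i$ are nonexpansive, so $T_b(w)$ is nonexpansive in $w$ and in $b$. Hence $\sigma_k(b):=T_b^k(0)$ is $k$-Lipschitz. For $y\in S_D(b)$, the projection inequality and Lemma 2.5 give
$$\|T_b(w)-y\|^2\le\|w-y\|^2-\frac1n\sum_i d(w+b_i,D_i)^2\le\|w-y\|^2-\frac{d(w,S_D(b))^2}{nK_0^2}.$$
It follows that $\|\sigma_k(b)\|\le2M_0$ and $d(\sigma_k(b),S_D(b))\le\theta^kM_0$, with $\theta\in(0,1)$ independent of $b$. So $\sigma_k$ satisfies (2) for some $k=O(\log(1/\varepsilon))$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Let $\Omega_1,\dots,\Omega_n$ be closed subsets of a Banach space $X$ which are strongly tangentially transversal at $x_0$. Then they have a selector, and the following hold.*

(a) *There is a continuous selector if and only if each $\Omega_i$ is a local L-retract at $x_0$.*

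(b) *If $X$ is uniformly convex, there is a uniformly continuous selector if and only if each $\Omega_i$ has a uniformly continuous quasi-projection at $x_0$.*

(c) *If $X$ is a Hilbert space and each $\Omega_i$ has a quasi-projection of order $\beta\in(0,1]$ at $x_0$, then for every $\gamma\in(0,\beta)$ there is a selector of order $\gamma$.*

*Consequently, in a Hilbert space, with the convention $\sup\emptyset=0$,*
$$\sup\{\gamma:\text{a selector of order }\gamma\text{ exists}\}=\min_i\,\sup\{\beta:\Omega_i\text{ has a quasi-projection of order }\beta\text{ at }x_0\}.$$

*Proof.* Proposition 3.1 gives the necessity in (a) and (b), and the inequality "$\le$" in the formula. The opposite inequality follows from (c).

Let $r_i$ be quasi-projections with a common constant $L$, and let $M$ be as in Lemma 4.1. Fix $\varepsilon>0$ with $q:=(L+2)\varepsilon\le1/2$. Suppose that maps $\tilde r_i$ satisfy $\|\tilde r_i(y)-r_i(y)\|\le\varepsilon d(y,\Omega_i)$. Suppose also that $\tilde u$ has $(T_\varepsilon)$ and satisfies $\|\tilde u(b)\|\le M\|b\|$. Define
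$$e_i:=\tilde r_i(x+a_i)-x-a_i,\qquad \Phi(x,a):=x+\tilde u(-e).$$
Then $\|e\|\le(L+1)\Delta(x,a)$, so $\|\Phi(x,a)-x\|\le M(L+1)\Delta(x,a)$. Moreover,
$$\Phi(x,a)+a_i=\big[r_i(x+a_i)+\tilde u(-e)-e_i\big]+(\tilde r_i-r_i)(x+a_i).$$
For $(x,a)$ near $p_0$, we may apply $(T_\varepsilon)$ with $\omega=r_i(x+a_i)$ and $b=-e$. This gives
$$\Delta(\Phi(x,a),a)\le\varepsilon\|e\|+\varepsilon\Delta(x,a)\le q\Delta(x,a).$$
Thus Lemma 3.2 applies to $\Phi$.

First take $\tilde r_i=r_i$ and $\tilde u=u$ from Lemma 4.1(a) or (b). Arbitrary quasi-projections give a selector. Continuous ones give (a), and uniformly continuous ones give (b).

For (c), take $\tilde r_i$ from Lemma 3.3 and $\tilde u=u_\varepsilon$ from Lemma 4.1(c). Then $\Psi$ is Lipschitz with constant
$$\Lambda=1+M\log(1/\varepsilon)\big(1+C_1\varepsilon^{1-1/\beta}\big).$$
The constants $L$, $M$ and $C_1$ do not depend on $\varepsilon$. Therefore
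$$\Lambda^\gamma q^{1-\gamma}=O\big(\varepsilon^{1-\gamma/\beta}\log^\gamma(1/\varepsilon)\big)\to0\quad\text{as }\varepsilon\to0.$$
For small $\varepsilon$, Lemma 3.2(b) gives a selector of order $\gamma$. $\square$

All notions involved are invariant under equivalent renorming, so (c) covers every finite-dimensional space. Also, $R(\cdot,0)$ is a quasi-projection onto $\bigcap_i\Omega_i$. Hence a strongly tangentially transversal intersection of local L-retracts is a local L-retract.

Transversality places a point of $\bigcap_i(\Omega_i-\omega_i-b_i)$ somewhere in a ball of radius $K\|b\|$. The next theorem locates it up to $o(\|b\|)$, independently of the base points $\omega_i$, and turns the implication of [20] into an equivalence.

**Theorem 4.3.** *Closed subsets $\Omega_1,\dots,\Omega_n$ of a Banach space are strongly tangentially transversal at $x_0$ if and only if there is a continuous positively homogeneous map $u:X^n\to X$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that*
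$$\bigcap_{i=1}^n(\Omega_i-\omega_i-b_i)\cap\big(u(b)+\varepsilon\|b\|\bar{\mathbf B}\big)\ne\emptyset\tag{3}$$
*whenever $\omega_i\in\Omega_i\cap(x_0+\delta\bar{\mathbf B})$ for all $i$ and $\|b\|\le\delta$.*

*Proof.* Assume strong tangential transversality. Take $u$ from Lemma 4.1(a) and a selector $R$ with constant $K$. Put $x:=x_0+u(b)$ and $a_i:=\omega_i+b_i-x_0$. For small $\delta$, the point $(x,a)$ lies in the domain of $R$, and $(T_{\varepsilon/K})$ gives $\Delta(x,a)\le\varepsilon\|b\|/K$. Hence $R(x,a)-x_0$ belongs to the set in (3).

Conversely, put $D_i:=\{u(b)+b_i:\|b\|\le1\}$. This set contains the origin, and it is bounded because $u$ is homogeneous and continuous at the origin. Apply (3) to $tb$, with $\omega_j=x_0$ for $j\ne i$. This shows that $D_i$ is a uniform tangent set to $\Omega_i$, and therefore so is $\overline{\mathrm{co}}\,D_i$. Since $u(b)\in\bigcap_i(\overline{\mathrm{co}}\,D_i-b_i)$ for $\|b\|\le1$, these convex sets are transversal at the origin by Lemma 2.5. $\square$

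We now weaken the assumption of Theorem 4.2(a). For $\omega\in\Omega$ put
$$d^\circ_\Omega(\omega;v):=\limsup_{\Omega\ni y\to\omega,\ t\downarrow0}\frac{d(y+tv,\Omega)}t .$$
This is Clarke's generalized derivative of $d(\cdot,\Omega)$: in the usual definition, replace $y$ by a point of $\Omega$ within $d(y,\Omega)+t^2$ of it. It is therefore convex in $v$ and upper semicontinuous in $(\omega,v)$ ([11, Proposition 2.1.1]).

**Definition 4.4.** The sets are *asymptotically Clarke transversal* at $x_0$ if there is $M>0$ such that for every $\varepsilon>0$ there is $\delta>0$ with the following property. For all $\omega_i\in\Omega_i\cap(x_0+\delta\mathbf B)$ and $b\in X^n$, some $v\in X$ satisfies
$$\|v\|\le M\|b\|,\qquad d^\circ_{\Omega_i}(\omega_i;v+b_i)\le\varepsilon\|b\|\quad(i=1,\dots,n).$$

Strong tangential transversality implies this property, with $v=u(b)$ from Lemma 4.1(a). The converse fails (Example 5.4). The mere existence of a selector under this assumption is a variant of known tangential and normal criteria (cf. [14], [10]). The new assertion below is the one on continuity.

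**Theorem 4.5.** *Let closed subsets $\Omega_1,\dots,\Omega_n$ of a Banach space be asymptotically Clarke transversal at $x_0$. Then they have a selector. They have a continuous selector if and only if each $\Omega_i$ is a local L-retract at $x_0$.*

*Proof.* Necessity is Proposition 3.1. Let $r_i$ be quasi-projections with constant $L$, and put $\varepsilon:=1/(2L)$. Take $\delta$ from Definition 4.4 for $\varepsilon/2$, so small that all $r_i$ are defined on $x_0+\delta\mathbf B$. Consider the metric space
$$Y:=\{(\omega,e)\in X^n\times X^n:\ \omega_i\in\Omega_i\cap(x_0+\delta\mathbf B)\text{ for all }i,\ e\ne0\}.$$
For $(\omega,e)\in Y$, the vectors $v$ with
$$\|v\|<(M+1)\|e\|,\qquad d^\circ_{\Omega_i}(\omega_i;v-e_i)<\varepsilon\|e\|\quad(i=1,\dots,n)\tag{4}$$
form a nonempty convex set. Each of them also satisfies (4) at all nearby points of $Y$. A partition of unity therefore gives a continuous map $v:Y\to X$ satisfying (4).

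By the definition of $d^\circ$ and the continuity of $v$, each point of $Y$ has a neighbourhood and a number $t_0\in(0,1]$ such that
$$d\big(\omega_i+t(v(\omega,e)-e_i),\Omega_i\big)\le\varepsilon t\|e\|\quad(i=1,\dots,n)\tag{5}$$
holds on that neighbourhood for all $t\in(0,t_0]$. Averaging the numbers $t_0$ with a second partition of unity, we get a continuous function $t:Y\to(0,1]$ for which (5) holds.

Given $p=(x,a)$, start from $x^0:=x$ and $\omega_i^0:=r_i(x+a_i)$, and write $e^k_i:=\omega^k_i-x^k-a_i$. If $e^k=0$, leave $x^k$ and $\omega^k$ unchanged. Otherwise evaluate $v$ and $t$ at $(\omega^k,e^k)$ and put
$$x^{k+1}:=x^k+tv,\qquad \omega_i^{k+1}:=r_i\big(\omega_i^k+t(v-e_i^k)\big).$$
By (5), $e^{k+1}$ differs from $(1-t)e^k$ by at most $L\varepsilon t\|e^k\|$. Hence
$$\|e^{k+1}\|\le(1-t/2)\|e^k\|.\tag{6}$$
The points $x^k$ and $\omega_i^k$ move by at most $(M+3)t\|e^k\|$. With $K_1:=2(M+3)$ we obtain
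$$\max\{\|x^{k+1}-x^k\|,\|\omega^{k+1}-\omega^k\|\}\le K_1\big(\|e^k\|-\|e^{k+1}\|\big).\tag{7}$$
Thus $\max_i\|\omega_i^k-x_0\|+K_1\|e^k\|$ does not increase. For $p$ near $p_0$ its initial value is less than $\delta$, so every step is defined.

By (7) the sequences converge, and the limits $\omega_i^\infty$ lie in $\Omega_i\cap(x_0+\delta\mathbf B)$. If $e^\infty\ne0$, the step sizes would tend to $t(\omega^\infty,e^\infty)>0$, which contradicts (6). So $R(p):=\lim_k x^k$ lies in $S(a)$, and
$$\|R(p)-x^k\|\le K_1\|e^k\|.\tag{8}$$
Since $\|e^0\|\le L\Delta(p)$, the map $R$ is a selector.

Suppose that the $r_i$ are continuous. By induction, $x^k$ and $\omega^k$ are continuous in $p$; at points where $e^k=0$, the induction step follows from (7). By (8), for every $k$,
$$\limsup_{p'\to p}\|R(p')-R(p)\|\le2K_1\|e^k(p)\|.$$
Letting $k\to\infty$ proves that $R$ is continuous. $\square$

## 5. Sharpness of the results

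In this section $x_0$ is the origin.

**Example 5.1.** (Transversality is not enough.) Let $X=\mathbb C^2$ and $f(z):=z^2/|z|$, $f(0):=0$. This map is familiar from the theory of Lipschitz quotients (cf. [4]). It is 2-Lipschitz, so $\Omega_1:=\operatorname{gph}f$ and $\Omega_2:=\mathbb C\times\{0\}$ are Lipschitz retracts.

Halving the angle between $f(z)$ and $c$ shows that $d(z,f^{-1}(c))\le|f(z)-c|$. For $x=(z,w)$ and $a_i=(a_i',a_i'')$, this gives
$$d(x,S(a))\le2|w+a_2''|+|f(z+a_1')-w-a_1''|\le5\Delta(x,a).$$
So the sets are transversal. For $a_1=(0,c)$ and $a_2=0$, however, $S(a)=f^{-1}(c)\times\{0\}$. This has no continuous selection on any circle $|c|=\rho>0$, since such a selection would give a continuous square root. $\square$

**Example 5.2.** (Being a retract is not enough.) In $\mathbb C^2$ let $\Omega_1:=\{(\zeta^2,\zeta^3):\zeta\in\mathbb C\}$ and $\Omega_2:=\{0\}\times\mathbb C$. The closed set $\Omega_1$ is homeomorphic to $\mathbb C$, so it is a retract by Tietze's theorem.

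Given $\zeta,h\in\mathbb C$, choose $\xi$ with $\xi^2=\zeta^2+h$ and $\operatorname{Re}(\xi\bar\zeta)\ge0$. Then $|\xi+\zeta|\ge\mu:=\max\{|\xi|,|\zeta|\}$, so $|\xi^3-\zeta^3|\le3\mu|h|$. Hence the unit disc of $\mathbb C\times\{0\}$ is a uniform tangent set to $\Omega_1$, and the sets are strongly tangentially transversal. For $a_1=(c,0)$ and $a_2=0$, we have $S(a)=\{(0,w):w^2=c^3\}$. Again there is no continuous selection on a circle about $c=0$. $\square$

**Example 5.3.** (Parts (b) and (c) of Theorem 4.2 fail in general Banach spaces.) Let $A:\ell_1\to c_0$ be a bounded linear surjection. The subspaces $\Omega_1:=\operatorname{gph}A$ and $\Omega_2:=\ell_1\times\{0\}$ are complemented in $X=\ell_1\times c_0$, so they are Lipschitz retracts. Their sum is $X$. By the open mapping theorem and Lemma 2.5, their unit balls are transversal uniform tangent sets.

A uniformly continuous selector would give a uniformly continuous right inverse of $A$ on a ball of $c_0$. This contradicts the fact that the ball of $c_0$ does not embed uniformly into $\ell_1$ (cf. [18]). $\square$

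**Example 5.4.** (Definition 4.4 is strictly weaker.) Define the 1-Lipschitz map $f:\ell_2\to\ell_2$ by $f(x)_k:=k^{-1}\sin(kx_k)$. Put $\Omega_1:=\operatorname{gph}f$ and $\Omega_2:=\{0\}\times\ell_2$.

Let $A_x$ be the diagonal operator with entries $\cos(kx_k)$. By dominated convergence, $d^\circ_{\Omega_1}((x,f(x));\cdot)$ vanishes on the graph of $A_x$. For $b_i=(b_i',b_i'')$, the vector $v=(-b_2',\,A_x(b_1'-b_2')-b_1'')$ therefore satisfies Definition 4.4 with $M=4$.

Suppose that some $u$ has $(T_{1/6})$. For large $k$ put $t:=\pi/(2k)$, $b_1:=(t\mathbf e_k,0)$ and $b_2:=0$, where $\mathbf e_k$ is the $k$-th unit vector. Write $u(b)=(u',u'')$. The condition for $\Omega_2$ gives $\|u'\|\le t/6$. The condition for $\Omega_1$ then gives
$$\|f(x+t\mathbf e_k)-f(x)-u''\|\le t/2\quad\text{for }x=0\text{ and }x=2t\mathbf e_k.$$
The two increments of $f$ are $\pm\mathbf e_k/k$, so $2/k\le t$, which is false. By Lemma 4.1(a), the sets are not strongly tangentially transversal. $\square$

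It remains to show that Theorem 4.2(c) is optimal for $\beta=1$. We write points of $\mathbb R^3$ as $(s,t,z)$, call $z$ the vertical coordinate, and put
$$V:=\{t=0\},\qquad Q_\varepsilon:=(-1,1)\times(-32,32)\times(-2/\varepsilon,2/\varepsilon).$$
We pleat the plane $V$ repeatedly, keeping it almost vertical, until its horizontal section becomes a snowflake curve. The bi-Lipschitz constant is kept bounded by the classical device of making each deformation rigid where the next one acts.

**Lemma 5.5.** *There is a constant $L_0$ with the following property. For every $\varepsilon\in(0,1/2]$ there are a number $\beta_\varepsilon<1$, an $L_0$-bi-Lipschitz homeomorphism $G$ of $\mathbb R^3$, and a continuous map $F:\mathbb R^3\to\mathbb R^3$ such that:*

(a) *$F$ and $G$ are the identity outside $Q_\varepsilon$, $F(Q_\varepsilon)\subset Q_\varepsilon$, and $F(V)=G(V)$;*

(b) *$F$ preserves $z$, and its horizontal component is $8\varepsilon$-Lipschitz in $z$;*

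(c) *the curve $\phi(s):=F(s,0,0)$ is injective, and a $\beta$-Hölder path in $\phi([-1,1])$ from $\phi(-1)$ to $\phi(1)$ can exist only if $\beta\le\beta_\varepsilon$.*

*Proof.* Write $Q:=Q_\varepsilon$.

*Step 1: one pleat.* Let $\chi(\tau):=\min\{1,(2-|\tau|)^+\}$ and
$$\Pi(s,t,z):=\big(s,\ t+8(1-|s|)^+\chi(t/16)\chi(\varepsilon z),\ z\big).$$
The added term is Lipschitz in $s$, $t$ and $z$ with constants $8$, $1/2$ and $8\varepsilon$. So $\Pi$ is a bi-Lipschitz homeomorphism, uniformly in $\varepsilon$, and it is the identity outside $Q$.

On $W:=(0,1)\times(-16,16)\times(-1,1)$, the map $\Pi$ equals the affine map $T(s,t,z):=(s,t+8-8s,z)$. Put $J_0:=[1/4,3/4]\times\{0\}\times\{0\}$. Then $J:=T(J_0)$ is a horizontal segment of length $\ell=\sqrt{65}/2\in(4,5)$ in the vertical plane $T(V)$.

*Step 2: making the pleat rigid near $J$.* Let $I:=\{0\}\times\{0\}\times[-\ell/2,\ell/2]\subset Q_{1/2}$. Choose an isometry $O$ with $O(I)=J$ and $O(V)=T(V)$. The affine map $A:=T^{-1}O$ preserves $V$ and sends $I$ onto $J_0$. Precomposing $O$ with the reflections in $s$ and $t$ if necessary, we may assume that $A$ preserves the orientation of $V$ and each of its sides.

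The group of such affine maps is connected. Hence there is a smooth path $A_\tau$, $\tau\in[0,1]$, of invertible affine maps preserving $V$, with $A_0=\mathrm{id}$ and $A_1=A$. We can keep $A_\tau(I)\subset Q_{1/2}$ by first shrinking $I$, then moving it, and finally expanding it onto $J_0$.

Multiply the velocity field $\dot A_\tau\circ A_\tau^{-1}$ by a smooth function with compact support in $Q_{1/2}$ which equals 1 near $\bigcup_\tau A_\tau(I)$. The resulting field is tangent to $V$. Its time-one map $h$ is a diffeomorphism, independent of $\varepsilon$, which preserves $V$, equals $A$ near $I$, and is the identity outside $Q_{1/2}$.

Thus $H:=\Pi\circ h$ is $L_0$-bi-Lipschitz with $L_0$ independent of $\varepsilon$, and $H(V)=\Pi(V)$. Moreover, $J$ has an open neighbourhood $N\subset T(W)\subset Q\cap\{|z|<1\}$ such that
$$H^{-1}=O^{-1}\text{ on }N,\qquad \Pi(V)\cap N=T(V)\cap N.\tag{9}$$

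*Step 3: iteration.* Divide $J$ into $m$ equal segments. Let $\Sigma_j$ map $[-1,1]\times\{0\}\times\{0\}$ onto the $j$-th of them, by a dilation of ratio $\lambda:=\ell/(2m)$, a rotation about the vertical axis and a horizontal translation. Take $m$ so large that $\lambda<1$ and the closures of the boxes $Q^j:=\Sigma_j(Q)$ lie in $N$. These boxes have disjoint horizontal projections, and (9) gives
$$\Pi(V)\cap Q^j=\Sigma_j(V\cap Q).\tag{10}$$

For a map $g$ equal to the identity outside $Q$, let $\hat g$ be $\Sigma_j\circ g\circ\Sigma_j^{-1}$ on each $Q^j$ and the identity elsewhere. Define
$$G_0=F_0:=\mathrm{id},\qquad G_{k+1}:=\widehat{G_k}\circ H,\qquad F_{k+1}:=\widehat{F_k}\circ\Pi .$$
These are homeomorphisms equal to the identity outside $Q$. The operation $g\mapsto\hat g$ contracts uniform distances by $\lambda$. So the two sequences converge uniformly to maps $G$ and $F$, and $F=\hat F\circ\Pi$.

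Suppose that $G_k$ is $L_0$-bi-Lipschitz. Then so is $\widehat{G_k}$, as one sees by splitting segments at the boundaries of the boxes. Near any point, either $H$ is an isometry, by (9), or $G_{k+1}=H$. Hence $G_{k+1}$ and its inverse are locally, and therefore globally, $L_0$-Lipschitz. The inverses also converge uniformly, so $G$ is an $L_0$-bi-Lipschitz homeomorphism.

*Step 4: properties (a) and (b).* From $H(V)=\Pi(V)$ and (10), induction gives $G_k(V)=F_k(V)$. The sets $G(V)$ and $F(V)$ are closed, so they coincide. We have $F(Q)\subset\overline Q$, and the closures of the boxes lie in $Q$. Hence $F=\hat F\circ\Pi$ gives $F(Q)\subset Q$.

Property (b) passes from $F_k$ to $F_{k+1}$. Indeed, $F_{k+1}=\Pi$ for $|z|\ge1$. For $|z|\le1$, the map $\Pi$ translates each vertical segment horizontally, a vertical line meets at most one box, and conjugation by $\Sigma_j$ preserves (b). Passing to the limit gives (b) for $F$.

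*Step 5: property (c).* The map $\hat F$ sends each $Q^j$ into itself and fixes all other points. So if $\phi(s)=\phi(s')$ with $s\ne s'$, then $\Pi(s,0,0)$ and $\Pi(s',0,0)$ lie in the same box. By (10) they have the form $\Sigma_j(\sigma,0,0)$ and $\Sigma_j(\sigma',0,0)$ with $\sigma,\sigma'\in(-1,1)$. Then $\phi(\sigma)=\phi(\sigma')$ and $|s-s'|\le\lambda|\sigma-\sigma'|$. Repeating the argument gives $|s-s'|\le2\lambda^k$ for all $k$, a contradiction. Thus $\phi$ is injective.

On the $j$-th of the $m$ equal subintervals of $[1/4,3/4]$, the curve $\phi$ is an affine reparametrization of $\Sigma_j\circ\phi|_{[-1,1]}$. By induction, $[-1,1]$ contains $m^k$ non-overlapping intervals whose endpoints have $\phi$-images at distance $2\lambda^k$.

Let $g:[0,1]\to\phi([-1,1])$ be a $\beta$-Hölder path, with constant $C$, from $\phi(-1)$ to $\phi(1)$. The first time at which $g$ reaches $\phi(s)$ increases with $s$. So one of these $m^k$ pairs of points is visited within time $m^{-k}$, and $2\lambda^k\le Cm^{-k\beta}$. Letting $k\to\infty$ gives $\lambda m^\beta\le1$. Since $\lambda m=\ell/2>2$, we obtain $\beta\le\beta_\varepsilon:=1-\log2/\log m$. $\square$

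**Theorem 5.6.** *There is a bi-Lipschitz homeomorphism $\mathcal G$ of $\mathbb R^3$ with the following properties. The sets $\Omega_1:=\mathcal G(V)$ and $\Omega_2:=\{z=0\}$ are Lipschitz retracts and are strongly tangentially transversal at the origin. No selector is $\beta$-Hölder for all $\beta<1$ on one fixed neighbourhood of $p_0$. In particular, there is no Lipschitz selector.*

*Proof.* For $j\ge1$, take the map $G$ of Lemma 5.5 with $\varepsilon=2^{-j}$ and conjugate it by $y\mapsto(2^{-j},0,0)+8^{-j}y$. The resulting maps act in boxes which shrink to the origin and lie in the disjoint slabs $Z_j:=\{|s-2^{-j}|<8^{-j}\}$. Together they define an $L_0$-bi-Lipschitz homeomorphism $\mathcal G$. If $P$ is the orthogonal projection onto $V$, then $\mathcal G\circ P\circ\mathcal G^{-1}$ is a Lipschitz retraction onto $\Omega_1$.

By Lemma 5.5(a) and (b), each point of $\Omega_1\cap Z_j$ lies on a curve $z\mapsto(c(z),z)$, $z\in\mathbb R$, contained in $\Omega_1$, with $c$ being $8\cdot2^{-j}$-Lipschitz. Every other point of $\Omega_1$ lies on a vertical line contained in $\Omega_1$. Small balls about the origin meet only slabs with large $j$. Hence $\{0\}\times\{0\}\times[-1,1]$ is a uniform tangent set to $\Omega_1$. It is transversal to the unit disc of $\Omega_2$, so the sets are strongly tangentially transversal.

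Let $R$ be a selector on a neighbourhood $U$ of $p_0$. Let $I_j$ be the part of the $s$-axis in $\overline{Z_j}$, and choose $j$ with $I_j\times\{0\}\subset U$. Then $R(\cdot,0)|_{I_j}$ is a path in $\Omega_1\cap\Omega_2$ joining the endpoints of $I_j$. These endpoints are the only points of $\Omega_1\cap\Omega_2$ on the boundary of $Z_j$, so a subpath joins them within $\overline{Z_j}$. If $R$ is $\beta$-Hölder on $U$, Lemma 5.5(c) gives $\beta\le\beta_{2^{-j}}<1$. $\square$

## 6. Continuous perturbations and the homotopy type of the intersection

Both results of this section apply, in particular, to strongly tangentially transversal local L-retracts. The first replaces translations by perturbations which need not be Lipschitz.

**Proposition 6.1.** *Let $\Omega_1,\dots,\Omega_n$ be local L-retracts at $x_0$ which are asymptotically Clarke transversal there. There are $K,\delta>0$ with the following property. If $\rho\in(0,\delta]$ and the maps $g_i:x_0+K\rho\bar{\mathbf B}\to\rho\bar{\mathbf B}$ are continuous with relatively compact ranges, then some $x\in x_0+K\rho\bar{\mathbf B}$ satisfies $x+g_i(x)\in\Omega_i$ for all $i$.*

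*Proof.* By Theorem 4.5 there is a continuous selector $R$, with some constant $K$. Choose $\delta$ so that $R(x_0,a)$ is defined for $\|a\|\le\delta$. Since $\Delta(x_0,a)\le\|a\|$, the map $x\mapsto R(x_0,(g_1(x),\dots,g_n(x)))$ is a compact continuous self-map of the ball. Schauder's theorem gives a fixed point, which is the required $x$. $\square$

**Theorem 6.2.** *Let $\Omega_1,\dots,\Omega_n$ be closed subsets of a Banach space, with $\Omega_1$ compact and $S(0)\ne\emptyset$. Suppose that at every point of $S(0)$ they are local L-retracts and are asymptotically Clarke transversal. Then for all small $a$, the set $S(a)$ is a neighbourhood retract in $X$ and is homotopy equivalent to $S(0)$.*

*Proof.* For $y\in S(0)$, take continuous quasi-projections $r_i$ and a continuous selector $R_y$ at $y$. Put $e_i(x,a):=r_i(x+a_i)-x-a_i$, so that $x\in S(a+e(x,a))$. Choose $\rho_y>0$ such that $R_y(x,a+\tau e(x,a))$ is defined for $\|x-y\|\le4\rho_y$, $\|a\|\le\rho_y$ and $\tau\in[0,1]$.

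Let $\tau_y:X\to[0,1]$ be continuous, equal to 0 on $y+2\rho_y\bar{\mathbf B}$ and to 1 outside $y+3\rho_y\mathbf B$. Put
$$\Theta_y(x,a):=R_y\big(x,a+\tau_y(x)e(x,a)\big)\quad\text{if }\|x-y\|\le4\rho_y,$$
and $\Theta_y(x,a):=x$ otherwise. This map is continuous and satisfies $\|\Theta_y(x,a)-x\|\le C_y\Delta(x,a)$ for some $C_y$. Its value lies in $S(a)$ when $\|x-y\|\le2\rho_y$.

Cover $S(0)$ by finitely many balls $y_j+\rho_{y_j}\mathbf B$. Let $E$ be their union and $\rho$ their least radius. Let $R(\cdot,a)$ be the composition of the maps $\Theta_{y_j}(\cdot,a)$. Each factor increases $\Delta$ by at most a fixed multiple, so all partial compositions move $x$ by at most $C\Delta(x,a)$, for some $C$. Consider the open set
$$U:=\{(x,a):x\in E,\ \|a\|<\rho,\ C\Delta(x,a)<\rho\}.$$
If $(x,a)\in U$ and $x\in y_j+\rho_{y_j}\mathbf B$, the $j$-th factor acts on a point of $y_j+2\rho_{y_j}\mathbf B$. It sends that point into $S(a)$, and the later factors fix it. Thus $R$ is continuous on $U$, $R(x,a)\in S(a)$, and $R(x,a)=x$ for $x\in S(a)$.

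By compactness of $\Omega_1$, we have $S(a)\subset E$ for small $a$. Also $\Delta(x,a')\le\|a-a'\|$ for $x\in S(a)$. Hence $(x,a')\in U$ whenever $x\in S(a)$ and $a,a'$ are small. In particular, $R(\cdot,a)$ retracts a neighbourhood of $S(a)$ onto $S(a)$.

Finally, $R(\cdot,a):S(0)\to S(a)$ and $R(\cdot,0):S(a)\to S(0)$ are homotopy inverses. The homotopies are $R(R(x,ta),0)$ on $S(0)$ and $R(R(x,ta),a)$ on $S(a)$, with $t\in[0,1]$. $\square$

**Remark 6.3.** In Examples 5.1 and 5.2, with $\Omega_1$ cut down to a closed ball about the origin, a one-point intersection splits into two points under arbitrarily small translations. So in Theorem 6.2 the tangential assumption cannot be replaced by transversality, and the L-retract assumption cannot be dropped. $\square$
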